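\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\bn}[1]{\lVert #1\rVert_{B_1}}
\newcommand{\kket}[1]{|#1\rangle\!\rangle}
\newcommand{\bbra}[1]{\langle\!\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Soft}{Soft}
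\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Learning local Lindbladians from cumulants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Lewis, Tang, and Wright: a constant-local Lindbladian on $n$ qubits, with single-site energy $g$, approximate degree $d$, and unknown structure, can be learned to error $\eps$ with total evolution time $\cO(gd^2\log(n)/\eps^2)$ and time resolution $\Theta(1/g)$. We recover all of their guarantees, including the error norm and the classical runtime.

We write the Lindbladian as a weighted sum of rules for rewriting Pauli strings. The cumulants of the time evolution are then close to the identity as a function of the weights, and soft thresholding inverts this function. Working with cumulants also closes a gap in the original analysis, which overlooks contributions from disconnected terms.
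\end{abstract}

\tableofcontents

\section{Introduction}

A quantum device is never fully isolated, so a model of its dynamics has to describe its noise along with its interactions. When the noise is Markovian, one object does both: the Lindbladian $\cL$, which generates the evolution $e^{\cL t}$. Learning $\cL$ from this evolution generalizes Hamiltonian learning. It is harder because many different terms of $\cL$ look the same to a given local measurement.

Lewis, Tang, and Wright~\cite{LTW26} recently gave an algorithm for this problem, together with a lower bound that matches its total evolution time in each parameter separately, up to logarithms. Their analysis of the algorithm is long. In this work, we prove their main theorem with a simpler algorithm and a much shorter argument. The only results we import are Hoeffding's inequality and the alias method for sampling.

The problem is as follows. An $n$-qubit Lindbladian has the form
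\begin{equation}\label{eq:lind}
\cL(\rho)=\frac12\sum_{P\ne I}\alpha_P[P,\rho]+\sum_{P,Q\ne I}D_{P,Q}\Big(P\rho Q-\frac12\{QP,\rho\}\Big),
\end{equation}
where $P,Q$ range over Pauli strings, $\alpha$ is imaginary, and $D$ is positive semidefinite. It is \emph{$k$-local} if no term involves more than $k$ qubits. We may run $e^{\cL t}$ and must estimate $\lambda=(\alpha,D)$, without being told which coefficients are nonzero.

\subsection{Results}

Two quantities govern the cost. The \emph{local one-norm} $\bn{\lambda}$ is the largest total magnitude of the coefficients of the terms at one qubit. The \emph{approximate degree} $\deg_\eta(\lambda)$ is the number of terms per qubit that must be kept when a part of local one-norm less than $\eta$ may be discarded. Section~\ref{sec:lind} has the formal definitions.

\begin{theorem}[Learning local Lindbladians; Theorem 1.1 of~\cite{LTW26}]\label{thm:main}
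Fix $k=\cO(1)$. There is an algorithm that is given $\eps>0$, $g$, $d$, and access to the evolution of a $k$-local Lindbladian with $\bn{\lambda}\le g$ and $\deg_{\eps/(100\cdot16^k)}(\lambda)\le d$, and that returns $\widehat\lambda=(\widehat\alpha,\widehat D)$ with the following properties.
\begin{enumerate}
\item (Accuracy) $\|\widehat\lambda-\lambda\|_\infty\le\bn{\widehat\lambda-\lambda}\le\eps$ with probability at least $0.99$.
\item (Evolution time) The evolution times add up to $\cO(gd^2\log(n)/\eps^2)$.
\item (Time resolution) Every evolution lasts the same time $t=\Theta(1/g)$.
\item (Quantum measurements) There are $\cO(g^2d^2\log(n)/\eps^2)$ non-adaptive experiments. Each applies $e^{\cL t}$ to a product of Pauli eigenstates and measures every qubit in a Pauli basis.
\item (Classical overhead) The computation takes time $\cO\big(\frac{n^kg^2d^2}{\eps^2}\log(\frac g\eps)\log(n\log\frac g\eps)\big)$.
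\end{enumerate}
\end{theorem}

The detailed version, Theorem~\ref{thm:detailed}, allows any failure probability and has a slightly weaker hypothesis on the degree. As in~\cite{LTW26}, the output is a coefficient vector, and $\widehat D$ need not be positive semidefinite.

\subsection{Technical overview}

\paragraph{Review of~\cite{LTW26}.}
Following~\cite{HKT24}, the algorithm of~\cite{LTW26} measures a vector $E(\lambda)$ of local statistics of $e^{\cL t}$ at one time $t$, and then solves for $\lambda$ iteratively. We keep this plan. The original analysis has three main parts.

First, the linear term of $E(x)$ is $tAx$, where the matrix $A$ records which terms are confused with one another. It is inverted by inclusion--exclusion, with a separate calculation for the coherent terms. Second, the Jacobian of the nonlinear part is bounded by a cluster expansion and a count of connected subhypergraphs. Third, each iteration rounds twice, before and after applying $A^{-1}$, at thresholds that shrink over time. The proof tracks the error and the degree of the iterate and splits the new error into several pieces. We replace each of these parts.

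\paragraph{Rewriting rules.}
Consider the superoperator that acts on a Pauli string by the rule ``if the string reads $Q$ on the set $S$, write $P$ there, and otherwise return zero.'' Every local Lindbladian is a real combination of such rules, and a one-line identity converts rules back to Lindbladian terms (Section~\ref{sec:rules}). We learn the weights $y$ of the rules and convert once, at the end. A product of rules sends a string to a string or to zero, with no phases, which makes the evolution easy both to bound and to simulate.

\paragraph{Cumulants.}
An entry of the Pauli transfer matrix of $e^{\cL t}$ is a joint moment of single-qubit measurement statistics. We use the corresponding joint cumulant, so that there is one statistic $\kappa_b(y)$ for each rule $b$. Mixed cumulants of independent systems vanish. As a result, the linear term of $\kappa$ is exactly the identity, and the higher terms involve only connected families of rules. A sum over spanning trees then shows that $\kappa(y)-y$ is $\frac12$-Lipschitz near zero in the local one-norm (Section~\ref{sec:series}). Some such cancellation is needed: without it, the products of unrelated terms add up to a quantity that grows with $n$ (Remark~\ref{rem:gap}).

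\paragraph{Soft thresholding.}
Let $\mu$ be the true weights. With exact data, the iteration $y\leftarrow y+\kappa(\mu)-\kappa(y)$ halves the error. Our data has noise of size $\tau$ in every coordinate, which is large in the local one-norm, so after each step we move every coordinate a distance $\tau$ toward zero, stopping at zero. Unlike rounding, this operation is $1$-Lipschitz. The contraction therefore survives, and the noise costs only $\min(|\mu_b|,2\tau)$ in coordinate $b$. One fixed threshold suffices, and we never have to bound the degree of an iterate (Section~\ref{sec:algo}).

\subsection{Related work}

\paragraph{Hamiltonian learning.}
Haah, Kothari, and Tang~\cite{HKT24} learn a Hamiltonian of known structure from evolution for a constant time, by inverting a power series that they control with a cluster expansion. Bakshi, Liu, Moitra, and Tang~\cite{BLMT24a} learn the structure too, using quantum control and an iteration that rounds small coefficients to zero.

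\paragraph{Lindbladian learning.}
The closest work is~\cite{LTW26}. From it we take the theorem, the idea of a thresholded iteration analyzed in the local one-norm, and the idea of evaluating the model by sampling, which that paper relates to~\cite{BLMT24b}. We use none of its lemmas, and we know of no other proof of Theorem~\ref{thm:main}.

Stilck Fran\c{c}a et al.~\cite{SMDWB24}, Arad et al.~\cite{ACGRY26}, and M\"obus et al.~\cite{MBSR26} estimate time derivatives by polynomial interpolation. This avoids a nonlinear inversion, but it loses logarithmic factors and its shortest evolution time tends to zero with $\eps$. For general dissipators, the bounds of~\cite{ACGRY26,MBSR26} involve a power of the degree that grows with $k$, although~\cite{ACGRY26} needs no bound on the degree of the coherent part. Song et al.~\cite{SZYW26} use a contraction at a single time, in the $\infty$-norm, given a known list of candidate terms with bounded overlap.

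\paragraph{Techniques.}
Our tools are classical, and the contribution is the way they are combined. The measurement scheme is process shadow tomography, as in~\cite{SMDWB24,ACGRY26}. Rewriting rules are normal-ordered products in which the letter $I$ plays the role of the vacuum, and the twirl that converts them back is a form of the local Fourier inversion in~\cite{LTW26,ACGRY26}. That cumulants see only connected families is the linked-cluster principle~\cite{Kub62}; see~\cite{HKT24,WA23} for its use in quantum systems and~\cite{HKM+20} for cumulants of measurement noise. Bounding connected families by trees is standard~\cite[Chapter 5]{FV17}. Our random walk is a kind of Pauli propagation~\cite{RLCK19}. The behavior of soft thresholding under bounded noise goes back to Donoho~\cite{Don95}, and its use inside an iteration is analyzed in~\cite{DDD04}.

\subsection{Discussion}

The corollaries of~\cite{LTW26} for geometrically local, quasi-local, and power-law Lindbladians use only the statement of Theorem~\ref{thm:main}, so our algorithm serves for them as well. We do not revisit the lower bound or the results on Hamiltonians in that paper. Our proof suggests two questions.
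\begin{enumerate}
\item Our evolution time $t$ decays rapidly with $k$. Can the cumulants be inverted at $t=1/(\mathrm{poly}(k)\,g)$?
\item For error in the $\infty$-norm, can $d$ be replaced by the degree of the dissipative part, as in~\cite{ACGRY26}, while keeping the other bounds of Theorem~\ref{thm:main}?
\end{enumerate}

\section{Preliminaries}

Constants in $\cO(\cdot)$ and $\Theta(\cdot)$ depend only on $k$, and logarithms inside them are taken to be at least $1$. The bracket $[\,\cdot\,]$ around a statement is its indicator. For a Pauli string $P\in\{I,X,Y,Z\}^{\otimes n}$ and a set $T$ of sites, $P_T$ equals $P$ on $T$ and $I$ elsewhere. A pair of strings $a=(P,Q)$ has support $S_a\triangleq\supp(P)\cup\supp(Q)$, and it is \emph{$k$-local} if $|S_a|\le k$. At most $(16s)^k$ such pairs are supported inside a given set of $s\ge1$ sites.

Arithmetic, memory access, and uniform random numbers have unit cost. We use two standard facts.
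\begin{itemize}
\item (Hoeffding's inequality~\cite{Hoe63}) The average of $M$ independent variables in $[-c,c]$ exceeds its mean by $\eta$ or more with probability at most $e^{-M\eta^2/(2c^2)}$.
\item (Alias method~\cite{Vos91}) After $\cO(m)$ preprocessing, a distribution on $m$ items can be sampled in constant time.
\end{itemize}

\subsection{Lindbladians}\label{sec:lind}

Let $\cI$ be the set of $k$-local pairs $(P,Q)$ with $P\ne I$. For matrices $A,B$ and $x\in\mathbb{C}^{\cI}$, put
\begin{equation}
\cD_{A,B}(\rho)\triangleq A\rho B-\tfrac12\{BA,\rho\},\qquad \cL_x\triangleq\sum_{a\in\cI}x_a\cD_a.
\end{equation}
Since $\cD_{P,I}=\frac12[P,\cdot\,]=-\cD_{I,P}$, the Lindbladian~\eqref{eq:lind} is $\cL_\lambda$ with $\lambda_{P,I}=\alpha_P$ and $\lambda_{P,Q}=D_{P,Q}$.

\begin{definition}[Local one-norm and degree~\cite{LTW26}]
For $x\in\mathbb{C}^{\cI}$ and $\eta>0$,
\begin{equation*}
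\bn{x}\triangleq\max_i\sum_{a:S_a\ni i}|x_a|,\qquad
\deg(x)\triangleq\max_i\sum_{a:S_a\ni i}[x_a\ne0],\qquad
\deg_\eta(x)\triangleq\min_{\bn{x-x'}<\eta}\deg(x').
\end{equation*}
\end{definition}

\subsection{Estimating the Pauli transfer matrix}

The Pauli strings are an orthonormal basis for the inner product $2^{-n}\tr(A^\dagger B)$. We write $\kket{P}$ for $P$ as a basis vector. The \emph{transfer matrix} of a superoperator $\Phi$ then has entries $\bbra{P}\Phi\kket{Q}=2^{-n}\tr(P\,\Phi(Q))$.

An \emph{experiment} on a channel $\Phi$ draws $U,V\in\{X,Y,Z\}^n$ and $v\in\{\pm1\}^n$ uniformly, prepares $\rho=\bigotimes_i(I+v_iU_i)/2$, applies $\Phi$, and measures $V_i$ on each qubit $i$, with outcome $w_i\in\{\pm1\}$.

\begin{lemma}[Quantum estimator]\label{lem:quantum}
For every $k$-local pair $(P,Q)$, the random variable
\begin{equation}\label{eq:shadow}
\prod_{i\in\supp(P)}3w_i[V_i=P_i]\ \cdot\prod_{i\in\supp(Q)}3v_i[U_i=Q_i]
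\end{equation}
has mean $\bbra{P}\Phi\kket{Q}$ and magnitude at most $9^k$.
\end{lemma}

\begin{proof}
Given $\rho$, the first product has mean $\tr(P\,\Phi(\rho))$. The second product times $\rho$ has mean $\bigotimes_iQ_i/2=2^{-n}Q$. Each product has at most $k$ factors.
\end{proof}

\section{Lindbladians as rewriting rules}\label{sec:rules}

In this section, we introduce the coordinates in which the algorithm works.

\begin{definition}[Rewriting rules]
For a pair of strings $a=(P,Q)$ and a vector $y\in\mathbb{C}^{\cI}$, put
\begin{equation}
\cR_a\triangleq\bigotimes_{i\in S_a}\kket{P_i}\bbra{Q_i}\ \otimes\bigotimes_{i\notin S_a}\id,\qquad \cK_y\triangleq\sum_{a\in\cI}y_a\cR_a.
\end{equation}
\end{definition}

Thus $\cR_a$ sends each basis ket to a basis ket or to zero, and the same holds for bras. In particular,
\begin{equation}\label{eq:trace}
\bbra{I}\cR_{P,Q}=[P=I]\,\bbra{Q}.
\end{equation}
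Hence $\bbra{I}\cK_y=0$, and $e^{\cK_y}$ preserves the trace. It need not be a channel.

\begin{lemma}[Change of basis]\label{lem:basis}
Let $\beta\triangleq2\cdot5^k$. There is an invertible matrix $G$ such that, for every $x\in\mathbb{C}^{\cI}$, we have $\cL_x=\cK_{Gx}$ and
\begin{equation}
\bn{Gx}\le\beta\bn{x},\qquad \bn{G^{-1}x}\le\bn{x},\qquad \deg(Gx)\le16^k\deg(x).
\end{equation}
Applying $G^{-1}$ takes time $\cO(n^k)$. If $\cL_\lambda$ is a Lindbladian, then $G\lambda$ is real.
\end{lemma}

\begin{proof}
On one qubit, $\id$ and the fifteen matrix units other than $\kket{I}\bbra{I}$ form a basis of the superoperators. Taking tensor products, the $\cR_a$ over all pairs $a$ form a basis on $n$ qubits.

\emph{From terms to rules.} For one-qubit Paulis $p,q$, consider the map $\rho\mapsto p\rho q$. If $p\ne q$, it is a sum of four off-diagonal matrix units with coefficients of modulus $1$. If $p=q$, it is $\id-2\sum_s\kket{s}\bbra{s}$, summed over the at most two Paulis $s$ that anticommute with $p$. In both cases the coefficients have $\ell_1$-norm at most $5$. Taking tensor products again, each $\cD_a$ with $a\in\cI$ is a combination of rules $\cR_b$ with $S_b\subseteq S_a$, whose coefficients have $\ell_1$-norm at most $\beta$. By~\eqref{eq:trace}, the coefficient of $\cR_{I,Q}$ is $\bbra{I}\cD_a\kket{Q}=0$, so only $b\in\cI$ occur. These coefficients form column $a$ of $G$.

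\emph{From rules to terms.} Let $b=(P,Q)\in\cI$, and let $V$ be a uniformly random Pauli string supported inside $S_b$. The twirl $A\mapsto\E VAV$ fixes the strings that are trivial on $S_b$ and annihilates the others. Therefore $\cR_b(\rho)=\E PVQ\rho V$. Also $\E VPVQ=0$, because $P\ne I$. Together these give
\begin{equation}\label{eq:twirl}
\cR_{P,Q}=\E_V\,\cD_{PVQ,\,V}.
\end{equation}
Using $\cD_{I,V}=-\cD_{V,I}$ if needed, each $\cD_{PVQ,V}$ is zero or a phase times some $\cD_a$ with $a\in\cI$ and $S_a\subseteq S_b$. So $G$ is onto, hence invertible, and~\eqref{eq:twirl} gives column $b$ of $G^{-1}$. This column has $\ell_1$-norm at most $1$ and can be computed in constant time.

\emph{The bounds.} Since $G_{b,a}=0$ unless $S_b\subseteq S_a$, every site $i$ satisfies
\begin{equation*}
\sum_{b:S_b\ni i}|(Gx)_b|\le\sum_{a:S_a\ni i}|x_a|\sum_b|G_{b,a}|\le\beta\bn{x}.
\end{equation*}
The same argument applies to $G^{-1}$. It also applies to the degree, as a column of $G$ has at most $16^k$ nonzero entries. Finally, a Lindbladian preserves Hermiticity, so its transfer matrix is real. The $\cR_b$ are linearly independent and have real transfer matrices, so $G\lambda$ is real.
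\end{proof}

\section{Series expansions}\label{sec:series}

We now define the statistics that the algorithm inverts.

\begin{definition}[Cumulants]
Let $b=(P,Q)\in\cI$. For $T\subseteq S_b$, define the \emph{moment} $m_{b,T}(y)\triangleq\bbra{P_T}e^{\cK_y}\kket{Q_T}$. The \emph{cumulant} of $b$ is
\begin{equation}\label{eq:cumulant}
\kappa_b(y)\triangleq\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{T\in\pi}m_{b,T}(y),
\end{equation}
where $\pi$ ranges over the partitions of $S_b$ into nonempty blocks.
\end{definition}

The magnitudes of the coefficients in~\eqref{eq:cumulant} sum to at most $k^k$, since $S_b$ has at most $k^k$ ordered partitions. Trace preservation gives $m_{b,\emptyset}=1$. Expanding the logarithm in formal variables $u_i$, with $u^T\triangleq\prod_{i\in T}u_i$, we obtain the equivalent description
\begin{equation}\label{eq:log}
\kappa_b(y)=\text{the coefficient of $u^{S_b}$ in }\log\sum_{T\subseteq S_b}m_{b,T}(y)\,u^T.
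\end{equation}
The main result of this section is the following.

\begin{lemma}[The cumulant map is close to the identity]\label{lem:contraction}
There is a number $r\in(0,\frac1{2k}]$, depending only on $k$, such that whenever $\bn{y},\bn{z}\le r$,
\begin{equation}
\bn{\kappa(y)-\kappa(z)-(y-z)}\le\tfrac12\bn{y-z}.
\end{equation}
\end{lemma}

\subsection{Bounds on derivatives}

Call a tuple $(a_1,\dots,a_\ell)\in\cI^\ell$ a \emph{cluster} if the intersection graph of $S_{a_1},\dots,S_{a_\ell}$ is connected. It \emph{covers} a set $S$ if $S\subseteq\bigcup_jS_{a_j}$. We write $\partial_a$ for $\partial/\partial y_a$.

\begin{lemma}[Taylor coefficients]\label{lem:taylor}
Let $\ell\ge1$, and let $\gamma\triangleq\partial_{a_1}\cdots\partial_{a_\ell}\kappa_b(0)$.
\begin{enumerate}
\item[(i)] $|\gamma|\le k^{k+\ell}$.
\item[(ii)] $\gamma=0$ unless $(a_1,\dots,a_\ell)$ is a cluster that covers $S_b$.
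\item[(iii)] If $\ell=1$, then $\gamma=[a_1=b]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A partial derivative of $e^{\cK_y}$ at $0$ is the product of the corresponding rules, averaged over their orderings. A product of rules has all entries in $\{0,1\}$. So every partial derivative of a moment at $0$, including the one of order zero, lies in $[0,1]$. By the Leibniz rule, an $\ell$-th derivative of a product of at most $k$ moments lies in $[0,k^\ell]$. Now apply~\eqref{eq:cumulant}.

(ii) We may set all variables other than $y_{a_1},\dots,y_{a_\ell}$ to zero. Split the $n$ sites into the connected components $C$ of the hypergraph with edges $S_{a_j}$, where an uncovered site is its own component. Then $e^{\cK_y}$ is a tensor product of trace-preserving maps, one for each $C$. Hence $m_{b,T}=\prod_Cm_{b,T\cap C}$, and $m_{b,T\cap C}$ depends only on the $y_{a_j}$ with $S_{a_j}\subseteq C$. The logarithm in~\eqref{eq:log} becomes
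\begin{equation*}
\sum_C\ \log\sum_{T\subseteq S_b\cap C}m_{b,T}(y)\,u^T.
\end{equation*}
The term indexed by $C$ can contribute to $\gamma$ only if $C$ contains $S_b$ and every $S_{a_j}$. In that case the tuple is a cluster and $S_b\subseteq C=\bigcup_jS_{a_j}$.

(iii) Write $a=a_1$ and $b=(P,Q)$. By (ii), we may assume $S_b\subseteq S_a$. Then, for $T\subseteq S_b$,
\begin{equation*}
\partial_am_{b,T}(0)=\bbra{P_T}\cR_a\kket{Q_T}=[(P_T,Q_T)=a].
\end{equation*}
As $(P_T,Q_T)$ has support $T$, this vanishes unless $T=S_b$, in which case it is $[a=b]$. So only the one-block partition contributes in~\eqref{eq:cumulant}, and its coefficient is $1$.
\end{proof}

\subsection{Summing over clusters}

\begin{lemma}[Tree bound]\label{lem:tree}
For any site $i$ and vectors $v^{(1)},\dots,v^{(\ell)}\in\mathbb{C}^{\cI}$,
\begin{equation}
\sum_{\substack{\text{clusters }(a_1,\dots,a_\ell)\\ \text{covering }\{i\}}}\ \prod_{j=1}^\ell|v^{(j)}_{a_j}|\le(k\ell)^\ell\prod_{j=1}^\ell\bn{v^{(j)}}.
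\end{equation}
\end{lemma}

\begin{proof}
Add to the intersection graph a root $0$ carrying the set $\{i\}$. For each tuple in the sum, this graph contains a spanning tree on $\{0,\dots,\ell\}$. There are at most $\ell^\ell$ such trees, since each non-root vertex has $\ell$ possible parents. Fix one, and sum over all tuples in which each $S_{a_j}$ meets the set of its parent, eliminating one leaf at a time. The parent's set has at most $k$ sites, so eliminating $j$ costs a factor of at most $k\bn{v^{(j)}}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contraction}]
Each $\kappa_b$ is an entire function of $y$. By Lemma~\ref{lem:taylor}(iii), its Taylor series gives
\begin{equation*}
\kappa_b(y)-\kappa_b(z)-(y_b-z_b)=\sum_{\ell\ge2}\frac1{\ell!}\sum_{a_1,\dots,a_\ell}\partial_{a_1}\cdots\partial_{a_\ell}\kappa_b(0)\,\Big(\prod_jy_{a_j}-\prod_jz_{a_j}\Big).
\end{equation*}
Fix a site $i$, take absolute values, and sum over $b$ with $i\in S_b$. By Lemma~\ref{lem:taylor}(ii), only clusters covering $\{i\}$ appear. Each covers at most $k\ell$ sites, so it appears for at most $(16k\ell)^k$ values of $b$. The difference of products telescopes into $\ell$ products, each with one factor from $y-z$ and $\ell-1$ factors from $y$ or $z$. By Lemma~\ref{lem:taylor}(i), Lemma~\ref{lem:tree}, and $\ell^\ell\le e^\ell\ell!$, the sum is at most $\bn{y-z}$ times
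\begin{equation*}
\sum_{\ell\ge2}\frac{k^{k+\ell}}{\ell!}\,(16k\ell)^k\,\ell\,(k\ell)^\ell\,r^{\ell-1}\le(16k^2)^k\sum_{\ell\ge2}\ell^{k+1}(ek^2)^\ell r^{\ell-1}.
\end{equation*}
The right side is a power series in $r$ with positive radius of convergence, no constant term, and coefficients that depend only on $k$. It is at most $\frac12$ once $r$ is small enough.
\end{proof}

\begin{remark}[Disconnected terms]\label{rem:gap}
The lemma that opens Section 4 of~\cite{LTW26} states a similar bound for the local Fourier coefficients
\begin{equation*}
E_{P,Q}(x)=\E_V\,2^{-n}\tr\big(QVP\,e^{\cL_xt}(V)\big),
\end{equation*}
where $V$ is a random Pauli string supported inside $S_{P,Q}$. Integrated from $0$ to $\lambda$, it gives $\bn{E(\lambda)/t-A\lambda}=\cO(g^2t)$ for $t<1/(4ekg)$, where $tA\lambda$ is the linear term of $E(\lambda)$. This does not hold uniformly in $n$. Take $k=2$ and $\cL=-\ii\sum_j[Z_j,\cdot\,]$, so that $g=2$. The evolution is conjugation by $\prod_j(\cos t-\ii Z_j\sin t)$, and so $E_{Z_iZ_j,I}(\lambda)=-\sin^2t\cos^2t$ for all $i\ne j$. These entries have no linear term, whence
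\begin{equation*}
\bn{E(\lambda)/t-A\lambda}\ge(n-1)\,\frac{\sin^2t\cos^2t}{t}.
\end{equation*}
The step at fault is in the cluster expansion of Fourier expectations in~\cite[Section 4.2]{LTW26}. A family of terms that becomes connected when $S_{P,Q}$ is added is treated there as connected by itself. For cumulants, Lemma~\ref{lem:taylor}(ii) supplies this stronger property, so the statement of the main theorem is unaffected.
\end{remark}

\subsection{Estimating the series}

The algorithm also has to evaluate the moments at a known real vector $y$. A random walk on Pauli strings does this without truncating the series. The \emph{anchor} of a pair in $\cI$ is the first site at which its first string is not $I$.

\begin{algo}[Random walk]\label{alg:walk}
The input is $y\in\mathbb{R}^{\cI}$ with $\bn{y}\le\frac1{2k}$ and a $k$-local pair $(P,Q)$. Start with $W=P$ and $s=1$. For $j=1,2,\dots$, do the following, stopping at the first output.
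\begin{enumerate}
\item Toss a fair coin. On heads, output $2s[W=Q]$.
\item Draw a site, giving each site of $\supp(W)$ probability $\frac1{kj}$. Then draw a pair anchored at that site, giving each such $a$ probability $2k|y_a|$. With the leftover probability in either draw, output $0$.
\item If $\bbra{W}\cR_a=0$, output $0$. Otherwise set $\bbra{W}\leftarrow\bbra{W}\cR_a$ and $s\leftarrow s\cdot\sign(y_a)$.
\end{enumerate}
\end{algo}

\begin{lemma}[Classical estimator]\label{lem:walk}
The output of Algorithm~\ref{alg:walk} lies in $[-2,2]$ and has mean $\bbra{P}e^{\cK_y}\kket{Q}$. After $\cO(n^k)$ preprocessing of $y$, each run takes time $\cO(1)$ per coin toss.
\end{lemma}

\begin{proof}
Both draws are well defined, because $|\supp(W)|\le kj$ at the start of round $j$ and $2k\bn{y}\le1$. If $\bbra{W}\cR_a\ne0$, then the anchor of $a$ lies in $\supp(W)$, so $a$ is drawn with probability $2|y_a|/j$. Regard an output in step 2 or 3 as setting $s=0$ and continuing. In expectation, these two steps then multiply $s\bbra{W}$ on the right by $2\cK_y/j$. The first head follows exactly $\ell$ tails with probability $2^{-\ell-1}$, so the mean output is
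\begin{equation*}
\sum_{\ell\ge0}2^{-\ell-1}\cdot2\,\bbra{P}\frac{(2\cK_y)^\ell}{\ell!}\kket{Q}=\bbra{P}e^{\cK_y}\kket{Q}.
\end{equation*}
For the runtime, build an alias table at each site. Store $W$ in an array of length $n$, with pointers into a list of the sites of $\supp(W)$. A round changes at most $k$ entries, and the list lets us clear the array when the run ends.
\end{proof}

\section{Algorithm}\label{sec:algo}

We now prove Theorem~\ref{thm:main}. We assume $\eps<g$ and $d\ge1$, since otherwise $\bn{\lambda}\le\eps$ and we can return zero.

\subsection{The algorithm and guarantee}

With $\beta$ and $r$ from Lemmas~\ref{lem:basis} and~\ref{lem:contraction}, set
\begin{equation}\label{eq:params}
t\triangleq\frac{r}{2\beta g},\qquad \tau\triangleq\frac{t\eps}{16^{k+1}d},\qquad J\triangleq\Big\lceil\log_2\frac{2\beta g}{\eps}\Big\rceil.
\end{equation}
The unknown is the real vector $\mu\triangleq tG\lambda$. It satisfies $e^{\cL t}=e^{\cK_\mu}$ and $\bn{\mu}\le t\beta g=r/2$. The \emph{soft threshold} is $\Soft_\tau(x)\triangleq\sign(x)\max(|x|-\tau,0)$, applied to vectors coordinatewise. The sample size $M$ below is fixed in~\eqref{eq:M}.

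\begin{algo}[Structure learning from cumulants]\label{alg:main}
\leavevmode
\begin{enumerate}
\item Run $M$ experiments on $e^{\cL t}$. Average~\eqref{eq:shadow} over them for every $k$-local pair, and substitute the averages for the moments in~\eqref{eq:cumulant}. Call the result $\widehat\kappa(\mu)$.
\item Set $y^{(0)}=0$. For $j=0,\dots,J-1$, form $\widehat\kappa(y^{(j)})$ in the same way from $M$ fresh runs of Algorithm~\ref{alg:walk} per pair, and set
\begin{equation}\label{eq:update}
y^{(j+1)}=\Soft_\tau\big(y^{(j)}+\widehat\kappa(\mu)-\widehat\kappa(y^{(j)})\big).
\end{equation}
Abort if $\bn{y^{(j+1)}}>r$.
\item Return $\widehat\lambda=G^{-1}y^{(J)}/t$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:detailed}
Let $0<\delta<1$, and let $\cL_\lambda$ be a $k$-local Lindbladian with $\bn{\lambda}\le g$ and $\deg_{\eps/(8\beta)}(\lambda)\le d$. For a suitable
\begin{equation*}
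M=\cO\Big(\frac{g^2d^2}{\eps^2}\log\frac{nJ}{\delta}\Big),
\end{equation*}
with probability at least $1-\delta$, Algorithm~\ref{alg:main} returns $\widehat\lambda$ with $\bn{\widehat\lambda-\lambda}\le\eps$ within classical time $\cO(n^kJM)$. This remains true if step 1 uses only $M_0=\cO(g^2d^2\log(n/\delta)/\eps^2)$ experiments, for a total evolution time of $tM_0=\cO(gd^2\log(n/\delta)/\eps^2)$.
\end{theorem}

Since $8\beta=16\cdot5^k\le100\cdot16^k$ and $\deg_\eta$ is nonincreasing in $\eta$, the hypothesis here is weaker than that of Theorem~\ref{thm:main}. Also $t=\Theta(1/g)$ and $J=\cO(\log(g/\eps))$. So Theorem~\ref{thm:main} follows by taking $\delta=0.01$, using $M_0$ experiments, and halting the computation if it exceeds the time bound.

\subsection{Proof of correctness}

All we need from thresholding is one inequality about real numbers.

\begin{lemma}[Soft thresholding]\label{lem:soft}
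If $x,h,\xi\in\mathbb{R}$ and $|\xi|\le\tau$, then
\begin{equation}
|\Soft_\tau(x+h+\xi)-x|\le|h|+\min(|x|,2\tau).
\end{equation}
\end{lemma}

\begin{proof}
As $\Soft_\tau$ is $1$-Lipschitz and odd, we may take $h=0$ and $x\ge0$. By monotonicity, $\Soft_\tau(x+\xi)$ lies between $\Soft_\tau(x-\tau)=\max(x-2\tau,0)$ and $\Soft_\tau(x+\tau)=x$.
\end{proof}

\begin{lemma}[Correctness]\label{lem:correct}
Under the hypotheses of Theorem~\ref{thm:detailed}, suppose that every vector $\widehat\kappa$ computed by Algorithm~\ref{alg:main} is within $\tau/2$ of the corresponding $\kappa$ in each coordinate. Then the algorithm does not abort, and $\bn{\widehat\lambda-\lambda}\le\eps$.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda'+\lambda''$ with $\deg(\lambda')\le d$ and $\bn{\lambda''}\le\eps/(8\beta)$. For every $b$, we have $\min(|\mu_b|,2\tau)\le2\tau[(G\lambda')_b\ne0]+t|(G\lambda'')_b|$. So by Lemma~\ref{lem:basis},
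\begin{equation}\label{eq:bias}
\bn{\min(|\mu|,2\tau)}\le2\tau\cdot16^kd+t\beta\cdot\frac{\eps}{8\beta}=\frac{t\eps}4.
\end{equation}
Let $\Delta_j\triangleq\bn{y^{(j)}-\mu}$, and suppose that $\Delta_j\le r/2$, as is the case for $j=0$. Then $\bn{y^{(j)}}\le r$. The argument of $\Soft_\tau$ in~\eqref{eq:update} equals $\mu+h+\xi$, where $\|\xi\|_\infty\le\tau$ and
\begin{equation*}
h=(y^{(j)}-\mu)-\big(\kappa(y^{(j)})-\kappa(\mu)\big).
\end{equation*}
Lemma~\ref{lem:contraction} gives $\bn{h}\le\Delta_j/2$. By Lemma~\ref{lem:soft} and~\eqref{eq:bias},
\begin{equation}\label{eq:recursion}
\Delta_{j+1}\le\frac{\Delta_j}2+\frac{t\eps}4.
\end{equation}
Since $t\eps\le tg\le r$, we again have $\Delta_{j+1}\le r/2$. Thus the algorithm never aborts, and~\eqref{eq:recursion} holds for all $j<J$. It follows that $\Delta_J\le2^{-J}t\beta g+t\eps/2\le t\eps$. Finally, $\bn{\widehat\lambda-\lambda}\le\Delta_J/t$ by Lemma~\ref{lem:basis}.
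\end{proof}

\subsection{Sample and time complexity analysis}

\begin{proof}[Proof of Theorem~\ref{thm:detailed}]
Let $\eta\triangleq\tau/(2k(3k)^k)$, so that $\eta\le1$ and $\eta=\Theta(\eps/(gd))$. The moments that we estimate lie in $[-2,2]$ by Lemma~\ref{lem:walk}. On arguments in $[-3,3]$, the polynomial~\eqref{eq:cumulant} is $k(3k)^k$-Lipschitz for the $\infty$-norm. So the hypothesis of Lemma~\ref{lem:correct} holds if every moment is estimated to within $\eta$. Take
\begin{equation}\label{eq:M}
M_0\triangleq\Big\lceil\frac{2\cdot81^k}{\eta^2}\ln\frac{6(16n)^k}{\delta}\Big\rceil,\qquad
M\triangleq\Big\lceil\frac{2\cdot81^k}{\eta^2}\ln\frac{6J(16n)^k}{\delta}\Big\rceil.
\end{equation}
The estimators of Lemmas~\ref{lem:quantum} and~\ref{lem:walk} are unbiased and bounded by $9^k$. Apply Hoeffding's inequality and a union bound over the at most $(16n)^k$ pairs. With $M_0$ or more experiments, step 1 has an error above $\eta$ with probability at most $\delta/3$. Conditioned on the past, each iteration of step 2 has one with probability at most $\delta/(3J)$. So, except with probability $2\delta/3$, Lemma~\ref{lem:correct} applies.

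It remains to bound the runtime. A complete execution has $N$ walks, where $M\le N\le(16n)^kJM$. Every head ends a walk. If the walks need more than $4N$ tosses, then fewer than $N$ of the first $4N$ tosses are heads, which has probability at most $e^{-N/2}\le\delta/3$ by Hoeffding's inequality. Otherwise the walks take time $\cO(n^kJM)$ by Lemma~\ref{lem:walk}. Step 1 takes time $\cO(n^kM)$. The alias tables, cumulants, updates, and final change of basis take time $\cO(n^kJ)$ in total.
\end{proof}

\section*{AI Disclosure}
The proofs and text of this paper were produced by an AI system.

\end{document}
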